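# Tucker and canonical ranks of grid-based potential sums on a Bravais lattice in arbitrary orientation

Claude

*Autonomous unpublished manuscript*

## Abstract

The assembled tensor method of Khoromskaia and Khoromskij sums potentials over a rectangular 3D lattice without increasing the rank of the kernel. On other lattices, the rank of the assembled representation is multiplied by that of the tensor of grid charges. We determine the least possible Tucker and canonical ranks of this tensor for each individual Bravais lattice, up to constant factors. The mesh must resolve the lattice, and each charge may be moved or spread over a bounded number of cells.

The answer depends on counts of lattice points near the coordinate planes and axes, and on one count of lattice triangles. These give the Tucker ranks explicitly. They also specify a direct sum of matrix multiplication tensors whose rank is, up to a constant, the optimal canonical rank. We deduce a reciprocity law exchanging crystal size and mesh resolution, a classification of the limiting growth exponents, and the rank law for almost every orientation.

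For the Newton potential outside the atomic cores, with a polynomially small tolerance and a one-cell freedom in cutting the crystal, we determine the Tucker $\varepsilon$-ranks up to logarithmic factors. Its canonical $\varepsilon$-rank is bounded above and below through approximate ranks of the same direct sum.

## 1 Introduction

Summation of long-range potentials over a large finite crystal is a basic task in electronic structure calculations. Grid-based tensor methods deliver the whole potential in separable form, so that later integration and differentiation become one-dimensional operations. Their cost is governed by the tensor ranks.

In [1] it was shown that a sum over a rectangular lattice has the canonical rank of a single kernel. The paper [2] extends the method to the Tucker format, to defects, and to lattices that keep part of the product structure. In a box of size $L$, its constructions increase the rank by a factor $O(L)$ or $O(L^2)$ when one or two directions fail to fit the grid. Numerical rank reduction is then applied. Further developments include the range-separated format for unstructured systems [3] and are surveyed in [4]. Fast methods for evaluating sums on oblique lattices are given in [5, 6]. These works do not determine the ranks for such lattices.

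We ask how far the rank can be reduced for a *given* lattice in a *given* orientation. The lattice with nodes

$$
(\sqrt2\,j+k,\;\; i+\sqrt2\,k,\;\; \sqrt2\,i+j),\qquad i,j,k\in\mathbb Z, \tag{1.1}
$$

shows what an answer has to include. The three coordinates of a node encode the pairs $(j,k)$, $(k,i)$ and $(i,j)$. The nodes therefore have the index pattern of matrix multiplication.

Our main result, Theorem 2.2, says that direct sums of such patterns are all that can occur. It holds at finite mesh size $h=1/n$, where approximate coincidences of coordinates matter, and its constants do not depend on the lattice. Let $\omega$ be the exponent of matrix multiplication. For the optimal ranks of the charge tensor we obtain the following consequences.

- They are unchanged, up to constants, when the lattice is replaced by its reciprocal and $L$ is exchanged with $n$, provided both configurations satisfy the resolution condition (2.1).
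- In the limit $n\to\infty$, the canonical rank grows in $L$ with exponent $0,1,2,\omega$ or $3$. The same list governs the growth in $n$ in the limit $L\to\infty$. An arithmetic test selects the exponent.
- For almost every rotation of any lattice, the Tucker and canonical ranks are, up to factors $(Ln)^{o(1)}$,

$$
\min\{L^3,Ln,n^3\}\quad\text{and}\quad \min\{L,n\}^3\,m^{\omega-3},\qquad m=\max\{1,\min\{L^2/n,\;n^2/L\}\}.
$$

The proof rests on a structure theorem for the equation $x_1+x_2+x_3=0$ on three approximate subgroups. For true subgroups, this corresponds to the decomposition of tripartite stabilizer states into GHZ states and EPR pairs [7, 8, 9]. The generic law has a counterpart for random stabilizer states [10]. The embedding of matrix products into a group equation follows the idea of Cohn, Umans and their coauthors [11], and the covering argument is of Ruzsa's type [12]. What we add is a two-sided equivalence for approximate subgroups with only a constant loss, and its transfer to lattice sums with exact conservation of every charge.

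The paper is organized as follows. §2 sets up the problem and states the main theorem. §3 proves the structure theorem. §4 applies it to charge tensors and to the Newton potential. §5 studies the dependence on orientation. The Diophantine estimates are proved in the Appendix.

## 2 Assembled sums on a general lattice

### 2.1 Problem setting

We write $|x|$ for the maximum norm and $\|x\|$ for the Euclidean norm in $\mathbb R^3$. Mode indices $\ell$ are read modulo 3. Let $\Lambda\subset\mathbb R^3$ be a lattice with minimal distance $\lambda$ in the maximum norm. The box $[-L,L]^3$ carries the grid $hI^3$, where $I=\{i\in\mathbb Z:|i|\le N\}$ and $N=L/h$.

Fix $\kappa\ge1$. We assume that

$$
C_0\kappa h\le\lambda\le L, \tag{2.1}
$$

where $C_0$ is a sufficiently large absolute constant. Unless stated otherwise, the constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend on $\kappa$ only.

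**Definition 2.1.** An *assignment* is a family of functions $q_a$ on $\mathbb Z^3$, $a\in\Lambda$, such that

$$
\sum_{\mathbf i}q_a(\mathbf i)=1,\qquad q_a(\mathbf i)=0\quad\text{if }|h\mathbf i-a|>\kappa h .
$$

Its *charge tensor* $\mathbf Q$ is the restriction of $\sum_a q_a$ to $I^3$. A *rounding* is an assignment that moves each node to a single grid point within distance $h$.

This covers the $O(h)$ displacement of nodes allowed in [2], as well as local interpolation of any fixed order.

Let $\widetilde{\mathbf P}=\sum_{q=1}^R\bigotimes_\ell\widetilde{\mathbf p}^{(\ell)}_q$ be a reference tensor for the kernel, and let $\mathcal W$ denote the shift-and-windowing operators of [2]. If $\mathbf Q=\sum_{s=1}^S\bigotimes_\ell\mathbf u_s^{(\ell)}$, then

$$
\sum_{\mathbf i\in I^3}\mathbf Q(\mathbf i)\,\mathcal W_{\mathbf i}\widetilde{\mathbf P}
=\sum_{s=1}^S\sum_{q=1}^R\bigotimes_{\ell=1}^3\Big(\sum_{i\in I}\mathbf u^{(\ell)}_s(i)\,\mathcal W_i\widetilde{\mathbf p}_q^{(\ell)}\Big). \tag{2.2}
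$$

Thus the potential is assembled from $S$ weighted rectangular sums. The Tucker ranks of $\mathbf Q$ multiply those of the kernel in the same way.

We minimize the following quantities over all assignments:

- $S$, the canonical rank of $\mathbf Q$;
- $r_\ell$, its Tucker rank in mode $\ell$;
- $S_+$, the number of terms in a nonnegative canonical decomposition of $\mathbf Q$.

Ranks are taken over $\mathbb C$. Taking real parts shows that the real minima differ by a factor of at most 4.

### 2.2 Lattice counts and the main theorem

Let $B_\ell=\{a\in\Lambda:|a|\le L,\ |a_\ell|\le h\}$. Define

$$
\nu=\#\{a\in\Lambda:|a|\le L\},\qquad P_\ell=\#B_\ell,\qquad A_\ell=\#(B_{\ell+1}\cap B_{\ell+2}),
$$

$$
T=\#\{(b^1,b^2,b^3)\in B_1\times B_2\times B_3:\ b^1+b^2+b^3=0\}.
$$

Here $P_\ell$ and $A_\ell$ count nodes near a coordinate plane and near an axis. The number $T$ counts lattice triangles whose sides are almost parallel to the three coordinate planes. Put

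$$
m_\ell=\frac{P_\ell A_\ell}{T},\qquad g=\frac{\nu}{T\,m_1m_2m_3}. \tag{2.3}
$$

The proof will show that $g,m_\ell\gtrsim1$. With the parameters rounded up to integers, the *model tensor* is

$$
\mathbf M=\mathbf M(g;m_1,m_2,m_3)=\sum_{c=1}^{g}\sum_{j_1=1}^{m_1}\sum_{j_2=1}^{m_2}\sum_{j_3=1}^{m_3}
\mathbf e_{c,j_2,j_3}\otimes\mathbf e_{c,j_3,j_1}\otimes\mathbf e_{c,j_1,j_2}.
$$

It describes $g$ independent products of an $m_1\times m_2$ matrix by an $m_2\times m_3$ matrix. Its mode-$\ell$ unfolding has $gm_{\ell+1}m_{\ell+2}$ orthogonal rows, each of norm at least 1.

A *restriction* of a tensor $\mathbf B$ is a tensor $\mathbf B\times_1U_1\times_2U_2\times_3U_3$, with rectangular matrices $U_\ell$. We write $\mathbf A\preceq\mathbf B$ if $\mathbf A$ is a sum of $O(1)$ restrictions of $\mathbf B$ whose matrices have sizes and entries bounded by $N^{O(1)}$. The bound on the matrices is used only in §4.3.

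This relation is transitive. It bounds the canonical and Tucker ranks of $\mathbf A$ by constant multiples of those of $\mathbf B$. We write $\mathbf A\approx\mathbf B$ if it holds in both directions. Splitting the index ranges shows that changing the parameters of $\mathbf M$ by bounded factors gives an equivalent tensor.

**Theorem 2.2.** *Let $\Lambda$, $L$ and $h$ satisfy (2.1).*

*(A) Every assignment satisfies $\mathbf M\preceq\mathbf Q$.*

*(B) There is a rounding with $\mathbf Q\preceq\mathbf M$.*

*(C) The optimal ranks are*

$$
S\asymp\operatorname{rank}\mathbf M,\qquad r_\ell\asymp\frac{\nu}{P_\ell A_\ell},\qquad S_+\asymp\frac{\nu}{A_1A_2A_3}. \tag{2.4}
$$

*One rounding attains all these orders simultaneously.*

The model has $\asymp\nu/T$ nonzero entries and mode-$\ell$ rank $\asymp\nu/(Tm_\ell)$. Hence

$$
S\asymp\nu/T\qquad\text{whenever }\min_\ell m_\ell=O(1). \tag{2.5}
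$$

For $\Lambda=\mathbb Z^3$ we have $\nu\asymp T\asymp L^3$, $P_\ell\asymp L^2$ and $A_\ell\asymp L$. All ranks are then bounded, in agreement with [1, 2].

**Remark 2.3.** For a rounding, a node belongs to the crystal when its rounded position lies in the box. Keeping exactly the nodes with $|a|\le L$ instead changes $O(P_1+P_2+P_3)$ entries, located in $O(1)$ slices next to the faces. This changes the Tucker and canonical ranks by $O(\min\{N,P_1+P_2+P_3\})$. Point defects change them by at most the number of defects.

## 3 A linear equation on three approximate subgroups

### 3.1 Doubling seminorms

A seminorm on an abelian group is an even, subadditive, real-valued function vanishing at zero. It is *doubling* if, for every $s>0$, the closed ball $B(2s)$ is covered by $O(1)$ translates of $B(s)$. Every norm on a real space of bounded dimension is doubling. For a finite set, $|\cdot|$ denotes cardinality.

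**Lemma 3.1.** *Doubling passes to subgroups, and to products of boundedly many groups with the maximum seminorm. For a doubling seminorm with finite balls, the following also hold.*

*(a) Every quotient seminorm is doubling.*

*(b) Balls of comparable radii have comparable cardinalities.*

*(c) A set with mutual distances $>1$ splits into $O(1)$ classes with mutual distances $>30$.*

*(d) Every homomorphism $\phi$ satisfies $|B(1)|\asymp|\phi(B(1))|\cdot|B(1)\cap\ker\phi|$.*

*Proof.* For a subgroup, cover $B(2s)$ by balls of radius $s/2$. Each ball that meets the subgroup lies in a ball of radius $s$ centred in the subgroup. The product case follows by taking products of coverings.

Quotient balls are images of balls, which gives (a). Item (b) follows by iteration. In (c), each point has $O(1)$ others within distance 30, so greedy colouring applies. Item (d) follows from (b) and the inequalities

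$$
|B(1)|\le|\phi(B(1))|\,|B(2)\cap\ker\phi|,\qquad |\phi(B(1))|\,|B(1)\cap\ker\phi|\le|B(2)|.\qquad\blacksquare
$$

In particular, the maximum of two doubling seminorms on one group is doubling, by restriction to the diagonal of the product.

### 3.2 The structure theorem

Let $Z$ be a finite abelian group with three doubling seminorms $\|\cdot\|_\ell$ and balls $X_\ell(s)$. Set

$$
Y_\ell(s)=X_{\ell+1}(s)\cap X_{\ell+2}(s),\qquad W(s)=X_1(s)\cap X_2(s)\cap X_3(s),
$$

$$
G(s)=\{x\in X_1(s)\times X_2(s)\times X_3(s):\ x_1+x_2+x_3=0\}.
$$

The argument $s=1$ is omitted. Let $\mathbf E_s$ be the indicator tensor of $G(s)$, indexed by $X_1(s)\times X_2(s)\times X_3(s)$. In this section, $N\ge2$ is any number with $|X_\ell|\le N^{O(1)}$.

**Theorem 3.2.** *For every fixed $s>0$,*

$$
\mathbf E_s\approx\mathbf M\left(\frac{|G||W|^2}{|Y_1||Y_2||Y_3|};\ \frac{|Y_1|}{|W|},\frac{|Y_2|}{|W|},\frac{|Y_3|}{|W|}\right),
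$$

*and all four parameters are $\gtrsim1$. The number of restrictions needed depends only on $s$ and the doubling constants.*

*Proof.* **Step 1: a seminorm on solutions.** Define $(\partial y)_\ell=y_{\ell+1}-y_{\ell+2}$. This maps $Z^3$ onto the group of triples with zero sum, and its kernel is the diagonal. The sets

$$
H(s)=\partial\big(Y_1(s)\times Y_2(s)\times Y_3(s)\big)\subset G(2s)
$$

are therefore the balls of a doubling quotient seminorm $\|\cdot\|_H$. By Lemma 3.1(d),

$$
|H|\asymp|Y_1||Y_2||Y_3|/|W|.
$$

We also have

$$
x\in G(s)\text{ has a zero component}\quad\Longrightarrow\quad\|x\|_H\le s. \tag{3.1}
$$

For instance, if $x_1=0$, then $x_3=-x_2\in Y_1(s)$ and $x=\partial(x_3,0,0)$. Finally, put $\|\cdot\|_W=\max_\ell\|\cdot\|_\ell$.

**Step 2: separated sets give an exact model.** Let $C\subset G$ have mutual $H$-distances $>30$. Let each $C_\ell\subset Y_\ell$ have mutual $W$-distances $>30$. Define index maps

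$$
\iota_\ell:\ C\times C_{\ell+1}\times C_{\ell+2}\times W(2)\to X_\ell(5),\qquad (c,y,y',w)\mapsto c_\ell+y-y'+w .
$$

Suppose that the three values

$$
x_\ell=c^\ell_\ell+y^\ell_{\ell+1}-y^\ell_{\ell+2}+w_\ell
$$

add up to zero. The superscript indicates the mode in which an index was chosen.

Put $\tilde y=(0,\ y_2^1+w_1,\ y_3^1)$, so that $\partial\tilde y\in H(3)\subset G(6)$. The triple $x-c^1-\partial\tilde y$ lies in $G(12)$ and has zero first component. By (3.1), $\|x-c^1\|_H\le15$. The same holds for $c^2$ and $c^3$, and separation gives $c^1=c^2=c^3$.

The equation now reads

$$
d_1+d_2+d_3+w_1+w_2+w_3=0,\qquad d_\ell=y_\ell^{\ell+2}-y_\ell^{\ell+1}\in Y_\ell(2).
$$

Since $d_2,d_3\in X_1(2)$, it implies $\|d_1\|_1\le10$. Hence $\|d_1\|_W\le10$, and separation gives $d_1=0$. Likewise $d_2=d_3=0$.

Thus the values add up to zero exactly when all shared indices agree and $w_1+w_2+w_3=0$. Let $\mathbf C$ be the indicator tensor of this last equation on $W(2)^3$. The pull-back of $\mathbf E_5$ under the maps $\iota_\ell$ is then the Kronecker product

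$$
\mathbf M(|C|;|C_1|,|C_2|,|C_3|)\boxtimes\mathbf C. \tag{3.2}
$$

So (3.2) is a restriction of $\mathbf E_5$. Conversely, the subtensor of $\mathbf E_5$ on the box $\prod_\ell\operatorname{im}\iota_\ell$ is a restriction of (3.2), obtained by choosing one preimage of each index.

**Step 3: boundedly many such boxes cover $G$.** Choose maximal subsets $\bar C\subset G$ and $\bar C_\ell\subset Y_\ell$ with mutual distances $>1$ in $\|\cdot\|_H$ and $\|\cdot\|_W$, respectively. Maximality gives

$$
G\subset\bar C+H,\qquad Y_\ell\subset\bar C_\ell+W .
$$

The corresponding translates of $H(1/2)$ and $W(1/2)$ are disjoint, and lie in $G(2)$ and $Y_\ell(2)$. Consequently

$$
|\bar C|\asymp|G|/|H|,\qquad|\bar C_\ell|\asymp|Y_\ell|/|W|. \tag{3.3}
$$

Split these four nonempty sets into classes by Lemma 3.1(c). Each choice of four classes gives one box as in Step 2.

Every $x\in G$ has the form $c+\partial(y+u)$ with $c\in\bar C$, $y_\ell\in\bar C_\ell$ and $u_\ell\in W$. Since $u_{\ell+1}-u_{\ell+2}\in W(2)$, it lies in one of these $O(1)$ boxes.

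Intersections of boxes are boxes. By inclusion–exclusion, $\mathbf E_1$ is therefore a signed sum of $O(1)$ restrictions of tensors (3.2). In the opposite direction, apply Step 2 to the largest classes. We obtain

$$
\mathbf E_1\preceq\mathbf M(|\bar C|;|\bar C_1|,|\bar C_2|,|\bar C_3|)\boxtimes\mathbf C\preceq\mathbf E_5. \tag{3.4}
$$

**Step 4: diagonalizing $\mathbf C$.** For $F\subset Z$, choose characters $\chi_1,\dots,\chi_{|F|}$ that maximize the modulus of $\det(\chi_j(u))_{j,\,u\in F}$. The maximum is nonzero because characters span all functions on $Z$. Define the inverse matrix by

$$
\sum_{u\in F}\alpha_{ju}\chi_k(u)=\delta_{jk}.
$$

By Cramer's rule and maximality, $|\sum_u\alpha_{ju}\chi(u)|\le1$ for every character $\chi$. Fourier inversion gives $|\alpha_{ju}|\le1$.

The choice $F=W(4)$ yields

$$
\mathbf C(u,u',w)=\sum_j\chi_j(u)\chi_j(u')\,\alpha_{j,-w}.
$$

The choice $F=W(1)$ yields

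$$
\sum_{u,u'\in F}\ \sum_{w\in W(2)}\mathbf C(u,u',w)\,\alpha_{iu}\,\alpha_{ju'}\,\chi_k(-w)=\delta_{ik}\delta_{jk}.
$$

Hence $\mathbf C\approx\mathbf M(|W|;1,1,1)$. By (3.3) and (3.4), the stated model lies between $\mathbf E_1$ and $\mathbf E_5$.

Multiplying all three seminorms by a fixed constant changes the counts by bounded factors. Rescaling the two bounds separately proves the assertion for every fixed $s$. ∎

## 4 Rank bounds for lattice sums

### 4.1 Reduction to a finite group

For every $0<\sigma\le\lambda$ there is a lattice $\Lambda'\supset\Lambda$ with minimal distance at least $c\sigma$ and covering radius at most $3\sigma$, where $c>0$ is absolute. To see this, take a Minkowski-reduced basis $f_1,f_2,f_3$ of $\Lambda$. It satisfies

$$
\Big|\sum_j\xi_jf_j\Big|\ge c\max_j|\xi_j||f_j| .
$$

Divide each $f_j$ by the integer $\lfloor|f_j|/\sigma\rfloor$. The resulting vectors have lengths in $[\sigma,2\sigma)$ and generate the required lattice.

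We always take $\sigma\asymp h$. On $\mathbb R^3$ introduce the norms

$$
|z|_\ell=\max\{|z_\ell|/L,\ |z_{\ell+1}|/h,\ |z_{\ell+2}|/h\}.
$$

Their unit balls are thin rods along the axes. They induce doubling seminorms on $Z=\Lambda'/\Lambda$, with $|X_\ell|\lesssim N$.

**Lemma 4.1.** *For every such $\Lambda'$, with $A=A_1A_2A_3$,*

$$
|G|\asymp\nu/A,\qquad|Y_\ell|\asymp P_\ell A_\ell/A,\qquad|W|\asymp T/A .
$$

*Consequently, for every fixed $s$, we have $\mathbf E_s\approx\mathbf M$ with the parameters (2.3).*

*Proof.* Consider the following groups of tuples $z^\ell\in\Lambda'$, each with the norm $\max_\ell|z^\ell|_\ell$:

$$
\widetilde G=\{z^1+z^2+z^3\in\Lambda\},\qquad
\widetilde Y_1=\{(z^2,z^3):z^2-z^3\in\Lambda\},\qquad
\widetilde W=\{z^1\equiv z^2\equiv z^3\bmod\Lambda\}.
$$

Reduction modulo $\Lambda$ maps their unit balls onto $G$, $Y_1$ and $W$. The kernels contain $A$, $A_2A_3$ and $A$ points of these balls. By Lemma 3.1(d), it suffices to show that the three unit balls have $\asymp\nu$, $\asymp P_1$ and $\asymp T$ elements.

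Apply the homomorphisms

$$
z\mapsto z^1+z^2+z^3,\qquad z\mapsto z^2-z^3,\qquad z\mapsto(z^{\ell+1}-z^{\ell+2})_{\ell=1}^3 ,
$$

respectively. A kernel element in the unit ball has all coordinates $O(h)$, so there are $O(1)$ of them. The images lie in bounded dilates of the bodies defining $\nu$, $P_1$ and $T$.

Conversely, each counted object has a preimage of norm $O(1)$. Let $[x]$ be a point of $\Lambda'$ nearest to $x$.

- For a node with $|a|\le L$, take $z^1=[a_1e_1]$, $z^2=[a_2e_2]$ and $z^3=a-z^1-z^2$.
- For $a\in B_1$, take $z^2=[a_2e_2]$ and $z^3=z^2-a$.
- For a triangle, take $z^1=[b^3_1e_1]$, $z^2=z^1-b^3$ and $z^3=z^1+b^2$. Here $z^3_1=-b^1_1+O(h)=O(h)$. The other transverse coordinates are $O(h)$ by construction, since $|b^2_2|,|b^3_3|\le h$.

Lemma 3.1(b),(d) gives the three counts, and Theorem 3.2 gives the last assertion. ∎

### 4.2 Proof of Theorem 2.2

**(A)** By (2.1), we can choose $\Lambda'$ with minimal distance $>10\kappa h$. For each $x_\ell\in X_\ell(1/2)$ fix a representative $z^\ell$ with $|z^\ell|_\ell\le1/2$, and put

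$$
J_\ell(x_\ell)=\{i:\ |ih-z^\ell_\ell|\le2\kappa h\}\subset I .
$$

The point $z=z^1+z^2+z^3\in\Lambda'$ is within $h$ of the centre $(z^1_1,z^2_2,z^3_3)$ of the block $J_1\times J_2\times J_3$.

If $z\in\Lambda$, the block contains the whole support of $q_z$. Every other point of $\Lambda'$ is more than $9\kappa h$ from the centre, so no other node contributes. The sum of $\mathbf Q$ over the block is therefore 1 if $x_1+x_2+x_3=0$, and 0 otherwise.

Thus $\mathbf E_{1/2}$ is a restriction of $\mathbf Q$ by matrices with entries 0 and 1. Lemma 4.1 proves (A).

**(B)** Choose $\Lambda'$ with covering radius at most $h/12$. Put

$$
\theta_\ell(i)=[ihe_\ell],\qquad\theta(\mathbf i)=\sum_\ell\theta_\ell(i_\ell),\qquad D=\{d\in\Lambda':|d|\le3h/4\}.
$$

Then $|\theta(\mathbf i)-h\mathbf i|\le h/4$ and $|D|=O(1)$.

Call $\mathbf i$ a *candidate* for $a\in\Lambda$ if $\theta(\mathbf i)-a\in D$. A grid point nearest to $a$ is a candidate, and every candidate satisfies $|h\mathbf i-a|\le h$. Round $a$ to its lexicographically first candidate.

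Define the *type* of $i$ in mode $\ell$ as the list $(\theta_\ell(i+u)-\theta_\ell(i))_{|u|\le2}$. Its entries are vectors of $\Lambda'$ of length $O(h)$, so there are $O(1)$ types.

Two candidates for one node differ by at most 2 in each index. Suppose $a=\theta(\mathbf i)-d\in\Lambda$ with $d\in D$. Whether $\mathbf i$ is the first candidate for $a$ then depends only on $d$ and on the types of $i_1,i_2,i_3$. Hence $\mathbf Q$ is a sum of $O(1)$ tensors of the form

$$
\mathbf 1[\mathbf i\in I_1\times I_2\times I_3]\cdot\mathbf 1\big[(\theta_1(i_1)-d)+\theta_2(i_2)+\theta_3(i_3)\in\Lambda\big], \tag{4.1}
$$

where $I_\ell\subset I$ consists of the indices of one type. Each such tensor is a restriction of $\mathbf E_2$. Lemma 4.1 proves (B).

**(C)** The formulas for $S$ and $r_\ell$ follow from (A), (B) and (2.3).

The block summation in (A) turns a nonnegative decomposition of $\mathbf Q$ into one of $\mathbf E_{1/2}$. Each nonzero term of the latter is supported on a box contained in $G(1/2)$. Such a box is a single point, because two components of a solution determine the third. Thus $S_+\ge|G(1/2)|\asymp\nu/A$.

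Conversely, (4.1) is a sum of at most $|G(2)|\asymp\nu/A$ indicators of boxes, one for each solution. ∎

In particular, $\nu/(A_1A_2A_3)$ is the order of the least number of rectangular, possibly non-equidistant, sublattices into which a rounded crystal can be split. This is the splitting used for class (A) in [2].

### 4.3 The Newton potential

We next consider arbitrary separable approximations of the potential, with the nodes at their exact positions. Take $\kappa=1$. Let $\mathcal A$ be the set of nodes that the rounding of §4.2 sends into the box. It contains all nodes with $|a|\le L-h$ and none with $|a|>L+h$. Put

$$
v(x)=\sum_{a\in\mathcal A}\frac1{\|x-a\|},\qquad\Omega_h=\{x:\ |x|\le L,\ |x-a|\ge h\text{ for all }a\in\Lambda\}.
$$

Consider finite sums of products of bounded measurable univariate functions that approximate $v$ within $\varepsilon/h$ uniformly on $\Omega_h$. Let $R_\varepsilon(v)$ and $r_{\ell,\varepsilon}(v)$ be their least canonical and mode-$\ell$ ranks. Let $R_\delta(\mathbf M)$ be the least rank of a tensor within $\delta$ of $\mathbf M$ in every entry.

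**Theorem 4.2.** *There is an absolute constant $C$ such that, under (2.1) and for $0<\varepsilon\le N^{-2C}$,*

$$
\frac{\nu}{P_\ell A_\ell}\ \lesssim\ r_{\ell,\varepsilon}(v)\ \lesssim\ |\log\varepsilon|^{11}\,\frac{\nu}{P_\ell A_\ell},
$$

$$
R_{N^C\varepsilon}(\mathbf M)\ \lesssim\ R_\varepsilon(v)\ \lesssim\ |\log\varepsilon|^{11}R_{\varepsilon^C}(\mathbf M).
$$

*One approximation attains the three Tucker upper bounds.*

*Proof.* By scaling, we may take $h=1$.

*Lower bounds.* Use the lattice $\Lambda'$ and the representatives from §4.2(A). Fix a smooth $\varphi$ that equals 1 on $[-2,2]$ and is supported in $[-3,3]$. Put

$$
\Phi(x)=\prod_\ell\varphi(x_\ell-z^\ell_\ell).
$$

Then $\Delta\Phi$ is supported in $\Omega_1$, and

$$
-\frac1{4\pi}\int v\,\Delta\Phi\,dx=\sum_{a\in\mathcal A}\Phi(a)=\mathbf 1[z^1+z^2+z^3\in\Lambda].
$$

The function $\Delta\Phi$ is a sum of three products and has bounded $L^1$ norm. Replacing $v$ by an approximation therefore gives a tensor within $O(\varepsilon)$ of $\mathbf E_{1/2}$, with ranks at most three times those of the approximation.

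Now apply $\mathbf M\preceq\mathbf E_{1/2}$. The ranks grow by a bounded factor, and the error becomes at most $N^C\varepsilon$. This proves the canonical lower bound. For large $C$ the error has Frobenius norm below 1. The unfoldings of $\mathbf M$ then keep their full row rank, which proves the Tucker lower bounds.

*Upper bounds.* Write $\mathcal L=|\log\varepsilon|$. We use the standard Gaussian approximation

$$
\Big|\frac1\rho-\sum_kw_ke^{-\tau_k\rho^2}\Big|\le\varepsilon^2\qquad(\rho\ge1),
$$

with $O(\mathcal L^2)$ terms and $0<w_k,\tau_k\lesssim\mathcal L$. It is the trapezoidal rule for

$$
\frac1\rho=\frac2{\sqrt\pi}\int_{\mathbb R}\exp(s-\rho^2e^{2s})\,ds,
$$

with step $\asymp1/\mathcal L$, truncated to $\varepsilon^2\lesssim e^s\lesssim\sqrt{\mathcal L}$; see [13]. Since $|\mathcal A|\lesssim N^3$, the total error is at most $\varepsilon/3$.

Suppose $a$ is rounded to $\mathbf i$, and put $\delta=a-\mathbf i$, so that $|\delta|\le1$. Expand $e^{-\tau_k(x_\ell-i_\ell-\delta_\ell)^2}$ in powers of $\delta_\ell$, with coefficients $\gamma_{k,j}(x_\ell-i_\ell)$.

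On the complex disc $|\delta_\ell|\le2$, this function is bounded by $e^{4\tau_k}=\varepsilon^{-O(1)}$. The coefficients obey the same bound, and truncation at degree $p$ has error at most $e^{4\tau_k}2^{-p}$. Thus, for some $p=O(\mathcal L)$, the function

$$
\sum_kw_k\sum_{\alpha\in\{0,\dots,p\}^3}\ \sum_{\mathbf i\in I^3}\mathbf Q(\mathbf i)\,\delta(\mathbf i)^\alpha\prod_\ell\gamma_{k,\alpha_\ell}(x_\ell-i_\ell) \tag{4.2}
$$

approximates $v$ within $2\varepsilon/3$ on $\Omega_1$.

On the support of each piece (4.1),

$$
\delta(\mathbf i)=\sum_\ell\big(\theta_\ell(i_\ell)-i_\ell e_\ell\big)-d .
$$

Each component of $\delta$ is therefore a sum of three univariate functions bounded by 1. By the multinomial formula, $\delta^\alpha$ is a sum of at most $(p+1)^6$ products, with coefficients at most $3^{3p}$.

It follows that (4.2) is a sum of $O(\mathcal L^{2+3+6})$ images of $\mathbf M$ under mode-wise linear maps of norm $\varepsilon^{-O(1)}$. This gives the Tucker bounds. For large $C$, replacing $\mathbf M$ by an entrywise $\varepsilon^C$-approximation changes (4.2) by at most $\varepsilon/3$. This gives the canonical bound. ∎

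## 5 Dependence on the orientation

### 5.1 Reciprocity

Let $\Lambda^*=\{k:\ k\cdot a\in\mathbb Z\text{ for all }a\in\Lambda\}$. A star marks the quantities belonging to the triple $(\Lambda^*,1/h,1/L)$.

**Theorem 5.1.** *Suppose that both $(\Lambda,L,h)$ and $(\Lambda^*,1/h,1/L)$ satisfy (2.1). Then $g\asymp g^*$ and $m_\ell\asymp m^*_\ell$. Hence $S\asymp S^*$ and $r_\ell\asymp r_\ell^*$.*

*Proof.* For a lattice $\Gamma$ and a symmetric convex body $K$ in bounded dimension, with polar body $K^\circ$, one has (cf. [14])

$$
\#(\Gamma\cap K)\asymp\frac{\operatorname{vol}K}{\det\Gamma}\,\#(\Gamma^*\cap K^\circ). \tag{5.1}
$$

Indeed, John's theorem and doubling reduce this to the Euclidean unit ball. In that case each count is comparable to the sum of $e^{-\pi\|x\|^2}$ over its lattice, and Poisson summation applies.

Put $V=\det\Lambda$. Applying (5.1) to boxes, and using (2.1) for both triples, gives

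$$
\nu\asymp L^3/V,\qquad\nu^*\asymp V/h^3,\qquad P_\ell\asymp L^2hA_\ell^*/V,\qquad A_\ell\asymp Lh^2P^*_\ell/V .
$$

For triangles, use the six-dimensional space

$$
\mathcal E=\{b\in(\mathbb R^3)^3:\ b^1+b^2+b^3=0\}
$$

with the nondegenerate pairing $b^1\cdot k^2-b^2\cdot k^1$. Under this pairing, the lattices $\mathcal E\cap\Lambda^3$ and $\mathcal E\cap(\Lambda^*)^3$ are dual.

The subspace $\mathcal E_0=\{b^1_1=b^2_2=b^3_3=0\}$ consists of the triples $b^\ell=x_{\ell+1}e_{\ell+1}-x_{\ell+2}e_{\ell+2}$. It has dimension 3 and the pairing vanishes on it, so it is its own annihilator.

Up to bounded dilations, the body defining $T$ and its polar are therefore

$$
\{|b|\le L,\ \operatorname{dist}(b,\mathcal E_0)\le h\}\quad\text{and}\quad\{|k|\le1/h,\ \operatorname{dist}(k,\mathcal E_0)\le1/L\}.
$$

Now (5.1) gives $T\asymp(Lh)^3T^*/V^2$. Substitution in (2.3) finishes the proof. ∎

### 5.2 Fine grids and large crystals

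From now on $h=1/n$, and constants may depend on the lattice. Let $K_\ell=\{a\in\Lambda:a_\ell=0\}$. Put $\gamma(\Lambda)=\omega$ if $K_1,K_2,K_3$ have rank one and are linearly independent. Otherwise put

$$
\gamma(\Lambda)=3+\operatorname{rk}(K_1+K_2+K_3)-\sum_\ell\operatorname{rk}K_\ell .
$$

**Theorem 5.2.** *Every lattice has $\gamma(\Lambda)\in\{0,1,2,\omega,3\}$. For suitable functions $n_0$ and $L_0$,*

$$
S=L^{\gamma(\Lambda)+o(1)}\quad\text{as }L\to\infty\text{ with }n\ge n_0(L),
$$

$$
S=n^{\gamma(\Lambda^*)+o(1)}\quad\text{as }n\to\infty\text{ with }L\ge L_0(n).
$$

*Proof.* For fixed $L$ and large $n$, the set $B_\ell$ consists of the points of $K_\ell$ in the box. Write $k_\ell=\operatorname{rk}K_\ell$ and $s=\operatorname{rk}(K_1+K_2+K_3)$. Then

$$
\nu\asymp L^3,\qquad P_\ell\asymp L^{k_\ell},\qquad A_\ell\asymp L^{\operatorname{rk}(K_{\ell+1}\cap K_{\ell+2})},\qquad T\asymp L^{k_1+k_2+k_3-s}.
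$$

Hence $m_\ell\asymp L^{\,s-\operatorname{rk}(K_{\ell+1}+K_{\ell+2})}$. If one of these three exponents is zero, (2.5) applies and gives an integer exponent between 0 and 3.

If all three are positive, the relations $gm_1m_2m_3=\nu/T$ and $g\gtrsim1$ force $g\asymp T\asymp1$ and $m_\ell\asymp L$. This occurs exactly when the $K_\ell$ are independent and of rank one. Then $S\asymp\operatorname{rank}\mathbf M(1;L,L,L)=L^{\omega+o(1)}$.

The second assertion follows from Theorem 5.1. ∎

**Remark 5.3.** All five cases occur. They are realized, in order, by the cubic lattice, an irrational shear of it, a generic rotation of it about a coordinate axis, the lattice (1.1), and a generic rotation in space.

For the sheared lattice $\{(i+\alpha j,j,k)\}$, which belongs to class (B) of [2], let

$$
\mu=\#\{j\in\mathbb Z:\ |j|\le L,\ \operatorname{dist}(\alpha j,\mathbb Z)\le1/n\}.
$$

Then $P_1\asymp\mu L$, $A_1\asymp L$ and $T\asymp\mu L^2$. By (2.5), $S\asymp L/\mu$. For badly approximable $\alpha$ this is $\asymp\min\{L,n\}$.

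### 5.3 A typical orientation

**Theorem 5.4.** *Fix any lattice $\Lambda_0$. For almost every $U\in SO(3)$, the lattice $U\Lambda_0$ has the following parameters and ranks. Each entry holds up to a factor $N^{o(1)}$, where $N=Ln$, uniformly in $L$ and $n$ subject to (2.1).*

| Range | $g$ | $m_\ell$ | $r_\ell$ | $S$ | $S_+$ |
|---|---|---|---|---|---|
| $L^2\le n$ | $L^3$ | $1$ | $L^3$ | $L^3$ | $L^3$ |
| $L\le n\le L^2$ | $(n/L)^3$ | $L^2/n$ | $Ln$ | $L^{2\omega-3}n^{3-\omega}$ | $L^3$ |
| $n\le L\le n^2$ | $(L/n)^3$ | $n^2/L$ | $Ln$ | $n^{2\omega-3}L^{3-\omega}$ | $L^3$ |
| $n^2\le L$ | $n^3$ | $1$ | $n^3$ | $n^3$ | $n^6$ |

*Proof.* We have $\nu\asymp L^3$. By Lemma 7.1 in the Appendix, up to factors $N^{o(1)}$,

$$
P_\ell=\max\{1,L^2/n\},\qquad A_\ell=\max\{1,L/n^2\},\qquad T=\max\{1,L^3/n^3\}. \tag{5.2}
$$

Formulas (2.3) and (2.4) give all columns except $S$. For integers $g,m\ge1$ and every $\eta>0$,

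$$
gm^\omega\le\operatorname{rank}\mathbf M(g;m,m,m)\le C_\eta\,gm^{\omega+\eta}.
$$

The left inequality is Schönhage's asymptotic sum inequality [15], and is trivial for $m=1$. The right one follows from the definition of $\omega$. This gives the remaining column. ∎

**Remark 5.5.** In the two middle ranges the Tucker ranks equal the grid size up to $N^{o(1)}$, and nonnegative assembling needs $L^3N^{-o(1)}$ terms. Neither saves a power of $N$. Signed canonical assembling does so in the interior of the range $\sqrt L<n<L^2$. For example, the recent bound $\omega\le9/4$ [16] gives $S\le L^{3/2}n^{3/4}N^{o(1)}$ in the second row.

By Theorem 4.2, the column $r_\ell$ also gives the Tucker $\varepsilon$-ranks of the Newton potential when $\varepsilon=N^{-C'}$, for any fixed $C'\ge2C$. Its canonical $\varepsilon$-rank lies between the columns $r_\ell$ and $S$, again up to $N^{o(1)}$. These two columns coincide in the first and last rows.

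## 6 Conclusions

For every Bravais lattice satisfying (2.1), a suitable rounding makes the charge tensor equivalent to a direct sum of matrix products. No local charge-conserving assignment improves its Tucker or canonical ranks by more than a constant factor. The parameters of the direct sum are lattice point counts in dimensions three and six, so they are available before any tensor is formed.

The bounds are asymptotic, and we have not optimized the constants or tested the constructions numerically. The bounds independent of $L$ use the one-cell freedom at the faces described in Remark 2.3.

The lower bounds involving $\omega$ concern assembled representations (2.2). For unrestricted approximations of the potential, Theorem 4.2 reduces the canonical problem to the approximate rank of $\mathbf M$. We have not proved that this approximate rank has the same exponent as the exact one.

## 7 Appendix: lattice counts for almost every rotation

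We use the following criterion of Aka, Breuillard, Rosenzweig and de Saxcé [17, Corollary 1.6]. Let $\mathcal M$ be a connected analytic submanifold of the real $k\times d$ matrices, with $k<d$. Suppose that for every subspace $F\subset\mathbb R^d$, some $\Psi\in\mathcal M$ satisfies $\dim\Psi F\ge(k/d)\dim F$. Then almost every $\Psi\in\mathcal M$ is extremal. This means that, for every $\eta>0$,

$$
|\Psi x|\ge c(\Psi,\eta)\,|x|^{1-d/k-\eta}\qquad(x\in\mathbb Z^d\setminus\{0\}). \tag{7.1}
$$

**Lemma 7.1.** *For almost every $U\in SO(3)$, the lattice $U\Lambda_0$ satisfies (5.2) up to factors $N^{o(1)}$.*

*Proof.* Up to constants, each count has the form

$$
\#\{x\in\mathbb Z^d:\ |x|\le L,\ |\Psi_Ux|\le h\}, \tag{7.2}
$$

where $\Psi_U$ maps onto $\mathbb R^k$. The pairs $(d,k)$ are $(3,1)$ for $P_\ell$, $(3,2)$ for $A_\ell$, and $(6,3)$ for $T$. We first verify (7.1) in each case.

Let $d=3$ and $a\ne0$. The set of rotations for which $k$ prescribed coordinates of $Ua$ are at most $\delta$ in modulus has measure $O((\delta/|a|)^k)$. For $\delta=|a|^{1-3/k-\eta}$ these measures are summable over $\Lambda_0$. The Borel–Cantelli lemma gives (7.1).

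For triangles, $\Psi_U(b)=((Ub^\ell)_\ell)_{\ell=1}^3$ on the space $\mathcal E$ of §5.1. We identify $\mathcal E\cap\Lambda_0^3$ with $\mathbb Z^6$. The map $U\mapsto\Psi_U$ is linear and injective on matrices, so the image of $SO(3)$ is a connected analytic submanifold.

Compare the identity with a cyclic permutation of the axes. If $b$ lies in both kernels, then $b^1,b^2,b^3$ are parallel to three different axes. Since they add up to zero, they all vanish. The two kernels thus intersect trivially.

For any subspace $F$, one of the two kernels therefore meets $F$ in dimension at most $\frac12\dim F$. The criterion applies and gives (7.1).

It remains to estimate (7.2). It is $\gtrsim\max\{1,L^{d-k}h^k\}$ by (5.1). By (7.1), the body in (7.2), dilated by

$$
s=\min\big\{1,\ c'(L^{d-k+k\eta}h^k)^{-1/d}\big\},
$$

contains no nonzero lattice point if $c'$ is small enough. A packing argument then bounds (7.2) by

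$$
(1+2/s)^d\lesssim L^{k\eta}\max\{1,L^{d-k}h^k\}.
$$

Since $\eta>0$ is arbitrary, the lemma follows. ∎
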